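# Semidiscrete optimal transport with unknown costs: a short proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ryzhov showed that a semidiscrete optimal transport problem with unknown costs can be solved online by coupling stochastic approximation with regression. Both estimates have mean squared error $\mathcal O(1/n)$. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The proof needs no concentration inequality for the dual iterates. A Lyapunov function bounds the dual error by the regression error, and the normal equations then bound the regression error by a small multiple of itself. One argument covers known, linear and generalized linear costs. It also gives an explicit stepsize threshold and permits sparser exploration.

## 1 Introduction

Semidiscrete optimal transport asks for the cheapest coupling of a continuous random vector $X\in\mathbb R^d$ with a label $Y\in\{1,\dots,K\}$, where $K\ge2$. Given a density $f$, cost functions $c_k$ and target probabilities $p_k>0$, the problem is

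$$
\inf\ \mathbb E\big(c_Y(X)\big)\qquad\text{subject to}\qquad X\sim f,\quad P(Y=k)=p_k,\quad k=1,\dots,K. \tag{1}
$$

One may think of $X$ as the attributes of an arriving customer, and of $Y$ as the supplier who serves that customer. Each supplier has been promised a fixed share of the demand.

Zhu & Ryzhov (2023) introduced the version of (1) in which the costs must be learned. Each assignment reveals a noisy value of the selected cost and nothing about the others. Their algorithm estimates the costs by regression and the dual variables by stochastic approximation (SA). Their main theorem states that both estimates have mean squared error $\mathcal O(1/n)$. We are not aware of another proof of this theorem, and our purpose is to give a much shorter one. Sections 1.1 and 1.2 describe the two difficulties and how we handle them.

### 1.1 Stochastic approximation and exponential Lyapunov functions

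The use of SA for (1) goes back to Genevay et al. (2016). The dual objective has a bounded gradient, so it is not strongly concave, and the usual recursion for the squared error does not close. For known costs, Genans et al. (2025) address this by projecting the iterates onto a compact set. Zhu & Ryzhov (2023) do not project. They establish local strong concavity, and then show that the $n$th iterate lies outside a fixed ball with probability $\mathcal O(n^{-9})$. That step decomposes the trajectory at its last visit to a smaller ball and treats three ranges of the visit time separately.

We replace the squared error $\|\delta\|^2$ by $\cosh\|\delta\|-1$, for which the recursion closes everywhere. Exponential test functions are a classical tool in drift analysis (Hajek 1982), and the hyperbolic cosine is familiar from balancing games (Spencer 1977). The closest precedents in SA are Gadat & Panloup (2017) and Costa & Gadat (2020), who use exponentials of the objective to compensate for a weak drift. Their bounds for the SA iterates concern smooth objectives, unbiased gradients and stepsizes of order $n^{-b}$ with $b<1$. We borrow their idea and prove the estimate we need directly.

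### 1.2 Main contribution: closing the loop in mean square

With unknown costs, the errors feed into each other. Regression error biases the dual update, dual error causes incorrect selections, and incorrect selections distort the design matrix of the regression. Zhu & Ryzhov (2023) break this cycle with high-probability estimates. They extend local strong concavity to perturbed costs, repeat the last-visit analysis with biased gradients, and deduce a tail bound for the smallest eigenvalue of the adaptively collected design matrix (their Lemmas 5.1, 5.2 and 5.9 and Proposition 5.1).

Our proof omits all of these steps. We let $B_n$ measure the largest rescaled $L^2$ regression error up to time $n$, and follow it once around the cycle using the triangle inequality. The distortion of the design matrix enters the normal equations *multiplied by the regression error*, which forced exploration makes small. The result is $B_n\le C+\frac12B_n$, and the theorem follows.

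Absorbing a remainder by means of consistency is standard for estimating equations (van der Vaart 1998, Ch. 5). Using forced samples only for a coarse estimate follows Goldenshluger & Zeevi (2013). We also keep three ingredients of Zhu & Ryzhov (2023), each proved in full below: the margin estimate (Lemma 4.1), local strong concavity for the true costs (Lemma 4.2, here a single volume computation), and consistency under forced exploration (Lemmas 5.1–5.2). The only result we quote, beyond elementary probability and calculus, is Hoeffding's inequality.

### 1.3 Organization of the paper

Section 2 recalls the optimal policy, and Section 3 states the algorithm and theorems. Section 4 analyzes SA with inexact costs, which includes known costs as a special case. Section 5 proves the main theorem, and Section 6 concludes. The Appendix treats generalized linear models (GLMs).

## 2 Semidiscrete optimal transport: preliminaries

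For $g\in\mathbb R^K$, define

$$
\pi^g(x)=\arg\min_k\,\{c_k(x)-g_k\},\qquad p^g_k=P(\pi^g(X)=k).
$$

Ties are always resolved in favor of the smallest index. The dual of (1) maximizes $\mathbb E\min_k\{c_k(X)-g_k\}+p^\top g$. Under Assumption 3.1 below, ties in $\pi^g(X)$ have probability zero, so by dominated convergence the dual objective has gradient $p-p^g$. A dual solution $g^*$ therefore satisfies

$$
p^{g^*}=p. \tag{2}
$$

This is the only property of $g^*$ that we use. The policy $\pi^*=\pi^{g^*}$ solves (1), because every feasible $Y$ has cost $\mathbb E(c_Y(X)-g^*_Y)+p^\top g^*$, and $Y=\pi^*(X)$ minimizes the integrand. A selection is *correct* if it agrees with $\pi^*$.

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$. They depend on the auxiliary parameters $\eta,q$ only when a subscript says so.

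## 3 Algorithm and main results

### 3.1 Stochastic approximation: known costs

Let $X^1,X^2,\dots$ be independent copies of $X$. Starting from a fixed $g^0$, and with stepsizes $\alpha_n=\alpha/(n+1)$, the algorithm computes

$$
\hat\pi^{n+1}=\arg\min_k\,\{\hat c^n_k(X^{n+1})-g^n_k\},\qquad g^{n+1}_k=g^n_k+\alpha_n\big(p_k-1_{\{\hat\pi^{n+1}=k\}}\big). \tag{3}
$$

Here $\hat c^n_k$ is the current estimate of $c_k$. When the costs are known, $\hat c^n_k=c_k$.

**Assumption 3.1.** *Let $Z_k=c_k(X)-g^*_k$. There are constants $\kappa_1,\dots,\kappa_4>0$ such that:*

*i) $Z=(Z_1,\dots,Z_K)$ has a density that is at least $\kappa_2$ on $[-\kappa_1,\kappa_1]^K$ and at most $\kappa_3$ everywhere.*

*ii) $\|X\|\le\kappa_4$ and $\|Z\|\le\kappa_4$.*

Dual solutions are determined only up to a common additive constant, and (3) conserves $\sum_kg^n_k$. The iterates must therefore be compared with the solution that has the same sum. A common shift of the components of $g^0$ changes no decision, so we take $\sum_kg^0_k=\sum_kg^*_k$. The error $\delta^n=g^n-g^*$ then always sums to zero. Under the alternative normalization $g_1=0$, the errors are the differences $\delta^n_k-\delta^n_1$, which obey the same rates.

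Define

$$
\mu=\frac{\kappa_2\kappa_1^{K-1}\min\{\kappa_1,1\}}{4K},\qquad \bar\alpha=\frac4\mu. \tag{4}
$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, the costs are known, and $\alpha>\bar\alpha$. Then $\mathbb E\|\delta^n\|^2\le C/n$ for all $n\ge1$.*

### 3.2 Semi-myopic learning: unknown costs

Now let $c_k(x)=\beta_k^\top x$ with $\beta_k$ unknown, and let $W^n_k=c_k(X^n)+\varepsilon^n_k$. The vectors $(X^n,W^n_1,\dots,W^n_K)$ are i.i.d. over $n$. In round $n$, the algorithm sees $X^n$, selects an alternative $\pi^n$, and observes only $W^n_{\pi^n}$.

The recursion (3) is run in every round with $\hat c^n_k(x)=(\hat\beta^n_k)^\top x$. The initial estimates $\hat\beta^0_k$ are fixed, and for $n\ge1$,

$$
\hat\beta^n_k=(\rho^nI+V^n_k)^{-1}\sum_{m=1}^nW^m_kX^m1_{\{\pi^m=k\}},\qquad V^n_k=\sum_{m=1}^nX^m(X^m)^\top1_{\{\pi^m=k\}}. \tag{5}
$$

The penalties $\rho^n\ge1$ are deterministic and nondecreasing. Given disjoint deterministic sets $\mathcal T_1,\dots,\mathcal T_K$ of exploration times, the *semi-myopic* policy is

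$$
\pi^{n+1}=\begin{cases}k&\text{if }n\in\mathcal T_k,\\ \hat\pi^{n+1}&\text{if }n\notin\mathcal T_1\cup\dots\cup\mathcal T_K.\end{cases} \tag{6}
$$

Writing $N^n_k=|\mathcal T_k\cap\{0,\dots,n-1\}|$, we require only that, for each $k$,

$$
\frac{N^n_k}{\rho^n+\log n}\to\infty,\qquad N^n_k=\mathcal O(\sqrt n). \tag{7}
$$

In particular, $\rho^n=\mathcal O(\sqrt n)$.

Zhu & Ryzhov (2023) work with $\rho^n=1+(\log n)^3$ and $N^n_k$ of order $(\log n)^9$, so their choice satisfies (7). Specifically, they fix $a>0$ and explore $k$ at the times $\lceil\exp(am^{1/9})\rceil$ with $m$ divisible by $k+1$. These sets overlap as written, and any way of separating them that preserves the order of each $N^n_k$ is covered. For example, one can give each shared time to the largest eligible index, in which case $k$ keeps all large $m\equiv k+1 \pmod{(K+1)!}$.

**Assumption 3.2.** *There are constants $\kappa_5,\kappa_6>0$ such that, for each $k$:*

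*i) $\mathbb E(\exp(t\varepsilon^n_k)\mid X^n)\le\exp(\kappa_5t^2/2)$ for all real $t$.*

*ii) The matrix $S_k=\mathbb E(XX^\top1_{\{\pi^*(X)=k\}})$ satisfies $S_k\succeq\kappa_6I$.*

Let $\Delta^n_k=\hat\beta^n_k-\beta_k$. The main theorem and its consequences are as follows.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.2 and (7) hold, and $\alpha>\bar\alpha$. Under the semi-myopic policy, for all $n\ge1$,*

$$
\mathbb E\Big(\max_k\|\Delta^n_k\|^2\Big)\le\frac Cn,\qquad \mathbb E\|\delta^n\|^2\le\frac Cn.
$$

**Theorem 3.3.** *Under the same hypotheses, $P(\hat\pi^n\ne\pi^*(X^n))\le C/\sqrt n$.*

**Corollary 3.1.** *Under the same hypotheses, $\mathbb E\sum_{m=1}^n1_{\{\pi^m\ne\pi^*(X^m)\}}\le C\sqrt n$.*

These results and Theorem 3.1 carry the same numbers in Zhu & Ryzhov (2023). As in their proof, the rate constants depend on $\alpha$, the $\kappa_i$, the exploration and penalty schedules, the initial errors and $\max_k\|\beta_k\|$. They depend on nothing else.

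In particular, $K$ and $d$ are controlled by the $\kappa_i$. The cube in Assumption 3.1 lies in a ball of radius $\kappa_4$, so $K\le(\kappa_4/\kappa_1)^2$. Taking traces in Assumption 3.2(ii) gives $d\le\kappa_4^2/\kappa_6$. Maximizing $\bar\alpha$ over the admissible $K$ thus gives a threshold that depends only on $\kappa_1,\kappa_2,\kappa_4$.

## 4 Stochastic approximation: technical analysis

Assumption 3.1 is in force throughout this section.

### 4.1 Properties of the objective

The upper bound on the density of $Z$ makes decisions stable under perturbation.

**Lemma 4.1.** *Let $g\in\mathbb R^K$, and let $h_1,\dots,h_K$ be measurable functions with $|h_k(X)|\le t$ almost surely. The rule $\tilde\pi(x)=\arg\min_k\{c_k(x)-g_k+h_k(x)\}$ satisfies*

$$
P(\tilde\pi(X)\ne\pi^g(X))\le\Lambda t,\qquad\text{where }\Lambda=2K^2\kappa_3(2\kappa_4)^{K-1}.
$$

**Proof:** If the two rules select different indices $j$ and $k$, then $|(c_j(X)-g_j)-(c_k(X)-g_k)|\le2t$. This confines $Z_j-Z_k$ to a fixed interval of length $4t$. Hence $Z$ lies in a subset of $[-\kappa_4,\kappa_4]^K$ with volume at most $4t(2\kappa_4)^{K-1}$. Multiply by $\kappa_3$ and sum over the unordered pairs $\{j,k\}$. $\Box$

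The lower bound on the density produces a drift toward $g^*$.

**Lemma 4.2.** *If $\delta\in\mathbb R^K$ sums to zero, then*

$$
\delta^\top(p^{g^*+\delta}-p)\ge\mu\|\delta\|\min\{\|\delta\|,1\}.
$$

**Proof:** Assume $\delta\ne0$, and abbreviate $\pi=\pi^{g^*+\delta}(X)$ and $\pi^*=\pi^*(X)$. By (2), the left side equals $\mathbb E(U)$, where $U=\delta_\pi-\delta_{\pi^*}$. For every $\ell$, we have $Z_\ell-\delta_\ell\ge Z_\pi-\delta_\pi\ge Z_{\pi^*}-\delta_\pi$. Therefore

$$
U\ge(\delta_\ell-\delta_{\pi^*})-(Z_\ell-Z_{\pi^*}). \tag{8}
$$

Taking $\ell=\pi^*$ shows that $U\ge0$.

Let $\delta_i$ and $\delta_j$ be the smallest and largest components of $\delta$. They have opposite signs, so $s=\delta_j-\delta_i\ge\|\delta\|/\sqrt K$. Put $t=\frac12\min\{s,\kappa_1\}$ and

$$
A=\{z:\ -\kappa_1<z_i<0,\quad 0<z_j-z_i<t,\quad 0<z_\ell<\kappa_1\text{ for }\ell\ne i,j\}.
$$

This set lies in $[-\kappa_1,\kappa_1]^K$ and has volume $\kappa_1^{K-1}t$. When $Z\in A$, we have $\pi^*=i$, and (8) with $\ell=j$ gives $U\ge s-t\ge s/2$. Thus

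$$
\mathbb E(U)\ge\tfrac14\kappa_2\kappa_1^{K-1}s\min\{s,\kappa_1\}\ge\mu\|\delta\|\min\{\|\delta\|,1\}.\qquad\Box
$$

### 4.2 Proof of Theorem 3.1

We prove a statement that allows errors in the costs. Theorem 3.1 is the case $\xi_n\equiv0$. Let $\mathcal F^n$ be the sigma-algebra generated by the $X^m$ and, when present, the $W^m_k$, for $m\le n$. It determines $g^n$ and $\hat c^n$, and is independent of $X^{n+1}$.

**Proposition 4.1.** *Let $\alpha>\bar\alpha$. Suppose that $|\hat c^n_k-c_k|\le\xi_n$ on the support of $X$ for all $k$, where $\xi_n$ is $\mathcal F^n$-measurable. Suppose also that, for every $\eta>0$,*

$$
\mathbb E\big(\xi_n^21_{\{\xi_n>\eta\}}\big)\le C_\eta n^{-2\alpha-1},\qquad n\ge1. \tag{9}
$$

*Then the iterates (3) satisfy*

$$
n\,\mathbb E\|\delta^n\|^2\le C\Big(1+\max_{1\le m\le n}m\,\mathbb E(\xi_m^2)\Big),\qquad n\ge1.
$$

**Proof:** Let $\zeta^{n+1}$ be the coordinate vector with index $\hat\pi^{n+1}$. Then $\delta^{n+1}=\delta^n-\alpha_n(\zeta^{n+1}-p)$ and $\|\zeta^{n+1}-p\|\le2$. Applying Lemma 4.1 conditionally on $\mathcal F^n$, with $g=g^n$, gives

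$$
\|\mathbb E(\zeta^{n+1}\mid\mathcal F^n)-p^{g^n}\|\le2\Lambda\xi_n.
$$

Writing $r=\|\delta^n\|$, we deduce from Lemma 4.2 that

$$
(\delta^n)^\top\mathbb E(\zeta^{n+1}-p\mid\mathcal F^n)\ge r\big(\mu\min\{r,1\}-2\Lambda\xi_n\big). \tag{10}
$$

Put $\Phi_n=\cosh\|\delta^n\|-1$. The function $x\mapsto\cosh\|x\|$ is smooth, being a power series in $\|x\|^2$. Its gradient is $x\sinh\|x\|/\|x\|$. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. On the segment from $\delta^n$ to $\delta^{n+1}$, these are at most $\cosh(r+2\alpha)\le e^{2\alpha}(1+\Phi_n)$. Taylor's theorem and (10) give

$$
\mathbb E(\Phi_{n+1}\mid\mathcal F^n)\le\Phi_n-\alpha_n\big(\mu\min\{r,1\}-2\Lambda\xi_n\big)\sinh r+2e^{2\alpha}\alpha_n^2(1+\Phi_n).
$$

For the middle term, we use $\min\{r,1\}\sinh r\ge\tanh(r/2)\sinh r=\Phi_n$, together with

$$
2\Lambda\xi_n\sinh r=2\Lambda\xi_n\sqrt{\Phi_n(\Phi_n+2)}\le\frac\mu2\Phi_n+\frac{2\Lambda^2}{\mu}\xi_n^2(\Phi_n+2).
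$$

Consequently, wherever the iterate lies,

$$
\mathbb E(\Phi_{n+1}\mid\mathcal F^n)\le\Big(1-\frac{\mu\alpha_n}2\Big)\Phi_n+C\alpha_n(\xi_n^2+\alpha_n)(1+\Phi_n). \tag{11}
$$

Let $u_n=\mathbb E(\Phi_n)$. Summing the step lengths gives $\|\delta^n\|\le\|\delta^0\|+2\alpha(1+\log n)$, so $\Phi_n\le Cn^{2\alpha}$. By (9), it follows that $\mathbb E(\xi_n^2\Phi_n)\le\eta^2u_n+C_\eta/n$. Taking expectations in (11),

$$
u_{n+1}\le\Big[1-\frac{\alpha}{n+1}\Big(\frac\mu2-C\eta^2-C\alpha_n\Big)\Big]u_n+C_\eta\frac{1+n\,\mathbb E(\xi_n^2)}{n(n+1)}.
$$

Since $\alpha\mu/2>2$, we can fix $\eta>0$ and $n_0\ge2$ so that the bracket is at most $(n-1)/(n+1)$ for $n\ge n_0$. For these $n$,

$$
n(n+1)u_{n+1}\le(n-1)n\,u_n+C\big(1+n\,\mathbb E(\xi_n^2)\big).
$$

This inequality telescopes. Using $u_n\le Cn_0^{2\alpha}$ for $n\le n_0$, we obtain $nu_n\le C(1+\max_{1\le m\le n}m\,\mathbb E(\xi_m^2))$ for all $n\ge1$. Finally, $\|\delta^n\|^2\le2\Phi_n$. $\Box$

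## 5 Semi-myopic learning: technical analysis

We now work under the hypotheses of Theorem 3.2. Define

$$
v^n_k=\sum_{m=1}^n\varepsilon^m_kX^m1_{\{\pi^m=k\}},\qquad D_n=\max_k\|\Delta^n_k\|.
$$

When $n\ge1$ and $k$ are fixed, we write $\Delta,V,v,\rho$ for $\Delta^n_k,V^n_k,v^n_k,\rho^n$.

### 5.1 Properties of the estimator

By (5), $(\rho I+V)\Delta=v-\rho\beta_k$. Multiplying by $\Delta^\top$ and using $\rho\ge1$ gives

$$
\Delta^\top(I+V)\Delta\le C\big(|\Delta^\top v|+\rho\|\Delta\|\big). \tag{12}
$$

This is the only property of the estimator that we use. It also holds if $\hat\beta^n_k$ is recomputed only in rounds when $k$ is sampled. In that case the penalty in use lies in $[1,\rho^n]$, and before the first sample we have $V=0$ and $\Delta=\Delta^0_k$.

The next lemma records two standard bounds on the noise. The second is obtained by the method of mixtures (de la Peña et al. 2004, Abbasi-Yadkori et al. 2011).

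**Lemma 5.1.** *Let $Q=v^\top(I+V)^{-1}v$. Then*

$$
\mathbb E\|v\|^2\le\kappa_4^2\kappa_5n,\qquad \mathbb E\exp\Big(\frac Q{2\kappa_5}\Big)\le(1+\kappa_4^2n)^{d/2}.
$$

**Proof:** Given $\mathcal F^{m-1}$ and $X^m$, the selection $\pi^m$ is fixed, and $\varepsilon^m_k$ satisfies the bound in Assumption 3.2(i). In particular, it has conditional mean zero and variance at most $\kappa_5$. The terms of $v$ are therefore orthogonal in $L^2$, which proves the first claim.

Successive conditioning also gives $\mathbb E\exp(z^\top v-\frac{\kappa_5}2z^\top Vz)\le1$ for each $z\in\mathbb R^d$. Integrate over $z$ against the $\mathcal N(0,\kappa_5^{-1}I)$ density and complete the square. This yields

$$
\mathbb E\Big(\det(I+V)^{-1/2}\exp\Big(\frac Q{2\kappa_5}\Big)\Big)\le1.
$$

The second claim follows because $\det(I+V)\le(1+\kappa_4^2n)^d$. $\Box$

Forced exploration makes the estimates consistent, regardless of how the dual iterates behave.

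**Lemma 5.2.** *For all $\eta,q>0$ and $n\ge1$, we have $\mathbb E\big(D_n^21_{\{D_n>\eta\}}\big)\le C_{\eta,q}n^{-q}$.*

**Proof:** It suffices to prove the bound with $\|\Delta^n_k\|$ in place of $D_n$, for each $k$. Let $\lambda\ge1$ be the smallest eigenvalue of $I+V$, and let $y=(\Delta^\top(I+V)\Delta)^{1/2}$. Since $|\Delta^\top v|\le y\sqrt Q$ and $\|\Delta\|\le y/\sqrt\lambda$, (12) gives $y\le C(\sqrt Q+\rho/\sqrt\lambda)$. Hence

$$
\|\Delta\|\le C\big(\sqrt{Q/\lambda}+\rho/\lambda\big). \tag{13}
$$

By Lemma 5.1 and $\rho=\mathcal O(\sqrt n)$, it follows that $\mathbb E\|\Delta\|^4\le Cn^{2+d/2}$.

The forced samples contribute to $V$ a sum of $N=N^n_k$ independent copies of $XX^\top$, and the remaining terms of $V$ are positive semidefinite. Since $\mathbb E(XX^\top)\succeq\kappa_6I$, the event $\lambda<\kappa_6N/2$ requires some entry of that sum to deviate from its mean by more than $\kappa_6N/(2d)$. Hoeffding's (1963) inequality states that a sum of $N$ independent variables in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2Nb^2)}$. With $b=\kappa_4^2$, we get

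$$
P(\lambda<\kappa_6N/2)\le2d^2e^{-cN}.
$$

Now suppose that $\lambda\ge\kappa_6N/2$ and $\|\Delta\|>\eta$. Since $\rho/N\to0$, (13) implies $Q>c\eta^2N$ once $n$ exceeds a threshold depending on $\eta$. For such $n$, Markov's inequality and Lemma 5.1 give

$$
P(\|\Delta\|>\eta)\le2d^2e^{-cN}+Cn^{d/2}e^{-c\eta^2N}.
$$

Because $N/\log n\to\infty$, this probability decays faster than any power of $n$. The Cauchy–Schwarz inequality and the fourth-moment bound complete the proof. $\Box$

### 5.2 Proof of the main rate results

Apply Lemma 4.1 conditionally on $\mathcal F^m$, with $g=g^*$ and $h_k=\hat c^m_k-c_k-\delta^m_k$. This gives

$$
P\big(\hat\pi^{m+1}\ne\pi^*(X^{m+1})\mid\mathcal F^m\big)\le C\big(D_m+\|\delta^m\|\big). \tag{14}
$$

**Proof of Theorem 3.2:** Define the nondecreasing sequence

$$
B_n=1+\max_{1\le m\le n}\sqrt m\,\|D_m\|_{L^2}.
$$

Each $B_n$ is finite by Lemma 5.2. We show that the sequence is bounded.

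*Step 1: the dual error.* By Lemma 5.2, Proposition 4.1 applies with $\xi_n=\kappa_4D_n$. Therefore

$$
\|D_m\|_{L^2}+\|\delta^m\|_{L^2}\le\frac{CB_n}{\sqrt m},\qquad 1\le m\le n. \tag{15}
$$

*Step 2: the design matrix.* Fix $k$. Let $G^m=X^m(X^m)^\top1_{\{\pi^m=k\}}$ and $\bar G^m=\mathbb E(G^m\mid\mathcal F^{m-1})$, and define

$$
R=V-nS_k=\sum_{m=1}^n(G^m-\bar G^m)+\sum_{m=1}^n(\bar G^m-S_k).
$$

The terms of the first sum are orthogonal in $L^2$, so that sum has $L^2$ norm at most $\kappa_4^2\sqrt n$. For the second sum, independence of $X^m$ and $\mathcal F^{m-1}$ gives

$$
\|\bar G^m-S_k\|\le\kappa_4^2\,P\big(\pi^m\ne\pi^*(X^m)\mid\mathcal F^{m-1}\big).
$$

Bound this probability by $1$ in the first round and in the $\mathcal O(\sqrt n)$ forced rounds, and by (14) in all other rounds. The triangle inequality and (15) yield

$$
\|R\|_{L^2}\le C\sqrt n+C\sum_{m=1}^{n-1}\frac{B_n}{\sqrt m}\le C\sqrt n\,B_n. \tag{16}
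$$

*Step 3: the regression error.* By Assumption 3.2(ii) and (12),

$$
\kappa_6n\|\Delta\|^2\le\Delta^\top(V-R)\Delta\le C(\|v\|+\rho)\|\Delta\|+\|R\|\,\|\Delta\|^2.
$$

Cancel one factor of $\|\Delta\|$, and split the last term according to whether $D_n\le\eta$. Since $\|R\|\le2\kappa_4^2n$, we obtain, for every $\eta>0$,

$$
\kappa_6n\|\Delta\|\le C(\|v\|+\rho)+\eta\|R\|+2\kappa_4^2nD_n1_{\{D_n>\eta\}}.
$$

The first term on the right has $L^2$ norm at most $C\sqrt n$, by Lemma 5.1 and (7). The second has $L^2$ norm at most $C\eta\sqrt nB_n$, by (16). The third has $L^2$ norm at most $C_\eta\sqrt n$, by Lemma 5.2 with $q=1$. Summing over $k$ gives

$$
\sqrt n\,\|D_n\|_{L^2}\le C_\eta+C\eta B_n,\qquad n\ge1,
$$

where $C$ does not depend on $\eta$. Choose $\eta=1/(2C)$. Because $B_n$ is nondecreasing, taking the maximum over times up to $n$ gives

$$
B_n\le1+C_\eta+\tfrac12B_n.
$$

Thus $B_n\le2(1+C_\eta)$ for all $n$, and (15) gives both assertions. $\Box$

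**Proof of Theorem 3.3 and Corollary 3.1:** For $n\ge2$, take expectations in (14) with $m=n-1$ and apply Theorem 3.2. The case $n=1$ is trivial. For the corollary, sum over rounds and add the $\mathcal O(\sqrt n)$ forced selections. $\Box$

## 6 Conclusion

The rates of Zhu & Ryzhov (2023) follow from the drift inequality (11) and one absorption argument. Tail bounds are needed only for the consistency of the regression, where the dual iterates play no role. The proof also shows how little exploration is required. With a constant ridge penalty, the $(\log n)^9$ forced samples per alternative can be reduced to any number that grows faster than $\log n$.

## References

Abbasi-Yadkori, Y., Pál, D. & Szepesvári, C. (2011), 'Improved algorithms for linear stochastic bandits', *Advances in Neural Information Processing Systems* 24.

Costa, M. & Gadat, S. (2020), 'Non asymptotic controls on a recursive superquantile approximation', arXiv:2009.13174.

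de la Peña, V. H., Klass, M. J. & Lai, T. L. (2004), 'Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws', *Annals of Probability* 32, 1902–1933.

Gadat, S. & Panloup, F. (2017), 'Optimal non-asymptotic bound of the Ruppert–Polyak averaging without strong convexity', arXiv:1709.03342.

Genans, F., Godichon-Baggioni, A., Vialard, F.-X. & Wintenberger, O. (2025), 'Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate', arXiv:2510.25287.

Genevay, A., Cuturi, M., Peyré, G. & Bach, F. (2016), 'Stochastic optimization for large-scale optimal transport', *Advances in Neural Information Processing Systems* 29.

Goldenshluger, A. & Zeevi, A. (2013), 'A linear response bandit problem', *Stochastic Systems* 3, 230–261.

Hajek, B. (1982), 'Hitting-time and occupation-time bounds implied by drift analysis with applications', *Advances in Applied Probability* 14, 502–525.

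Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* 58, 13–30.

Spencer, J. (1977), 'Balancing games', *Journal of Combinatorial Theory, Series B* 23, 68–74.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Zhu, Y. & Ryzhov, I. O. (2023), 'Semidiscrete optimal transport with unknown costs', arXiv:2310.00786. Result numbers refer to the version containing the appendix on GLMs.

## Appendix: extension to GLMs

Let $c_k(x)=\chi(\beta_k^\top x)$ and $\hat c^n_k(x)=\chi((\hat\beta^n_k)^\top x)$. Replace (5) by a measurable minimizer

$$
\hat\beta^n_k\in\arg\min_{b\in\mathcal B}\ \sum_{m=1}^nL(W^m_k,b^\top X^m)1_{\{\pi^m=k\}}+\rho^n\|b\|^2,
$$

where $\mathcal B$ is a compact set containing every $\beta_k$. Write $L_2$ and $L_{22}$ for the first two derivatives of the loss $L$ in its second argument. Following Zhu & Ryzhov (2023), we impose Assumption 3.2(i) on the scores $\varepsilon^m_k=L_2(W^m_k,\beta_k^\top X^m)$, use these scores in the definition of $v^n_k$, and add the following condition.

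**Assumption A.1.** *There are constants $\kappa_7,\kappa_8,\kappa_9>0$ such that:*

*i) $\|b\|\le\kappa_7$ for all $b\in\mathcal B$.*

*ii) $L_{22}(w,t)\ge\kappa_8$ for every possible observation $w$ and all $|t|\le\kappa_4\kappa_7$.*

*iii) $\chi$ is Lipschitz with constant $\kappa_9$.*

**Theorem A.1.** *In this setting, Theorems 3.2–3.3 and Corollary 3.1 hold with the same $\bar\alpha$. The rate constants may also depend on $\kappa_7,\kappa_8,\kappa_9$.*

**Proof:** The penalized loss at $\hat\beta^n_k$ is no larger than at $\beta_k$. As in the original analysis, we expand each summand about $\beta_k^\top X^m$ and use Assumption A.1(i)–(ii) to obtain

$$
0\ge\Delta^\top v+\frac{\kappa_8}2\Delta^\top V\Delta+\rho\|\Delta\|^2+2\rho\beta_k^\top\Delta.
$$

Since $\rho\ge1$ and $\|\beta_k\|\le\kappa_7$, this implies (12). Moreover, $|\hat c^n_k-c_k|\le\kappa_4\kappa_9D_n$ on the support of $X$. Section 5 uses the statistical model only through (12), this cost bound and Assumption 3.2. It therefore applies unchanged with $\xi_n=\kappa_4\kappa_9D_n$. $\Box$
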